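# The Price of Overshoot in Backward-Looking Optimizers, and a Bias Item That Removes It

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum speeds up gradient descent but carries the parameters past the minimizer. The Admeta optimizer of Chen et al. (2023) responds with a double exponential moving average (DEMA), to which it adds a decaying bias item that is left out of its analysis. We ask how much speed any such design can gain under a given overshoot budget, on quadratics with condition number $Q$. Without the bias item, no time-invariant linear filter of the gradients beats gradient descent at zero overshoot. For every budget $0<\delta<1$, any fixed number of moving averages gains only a constant factor, and $\Theta(\log Q)$ of them are necessary and sufficient to gain a power of $Q$. With unlimited memory, the best exponent of $Q$ lies strictly between $1/2$ and $1$. It is $1-\Theta(\delta\log(1/\delta))$ as $\delta\to0$ and $1/2+\Theta(1-\delta)$ as $\delta\to1$. The bias item removes this trade-off. With the right sign and size, it makes heavy-ball momentum converge monotonically in every eigendirection at exactly Polyak's optimal rate.

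## 1 Introduction

First-order optimizers usually replace the gradient by an exponential moving average (EMA) of past gradients. On quadratics, this lowers the convergence time from order $Q$ to order $\sqrt Q$ (Polyak, 1964). The cost is overshoot: under Polyak's tuning, the error can grow by a factor of order $\sqrt Q$ before it decays (Danilova et al., 2018).

Several remedies have been proposed. An et al. (2018) add a derivative term, and Lucas et al. (2018) run several EMAs in parallel. Chen et al. (2023) place two EMAs in series, aiming to reduce lag and overshoot together, and call this the *backward-looking* part of their optimizer. They also add a bias item $\nu$, a geometrically decaying multiple of the first gradient, which they omit from their proofs as inessential. Further related work is in Appendix A.

Their design raises a question that we have not seen studied. **How fast can a backward-looking optimizer be if its overshoot is limited, and which helps more, the extra average or the bias item?**

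We show that each extra average is worth only a constant factor, and that even infinitely many cannot give full acceleration with overshoot bounded below 100%. In contrast, one EMA with a suitable bias item gives the optimal rate with no overshoot at all. No schedule of nonnegative learning rates and momentum coefficients can take its place.

## 2 Overshoot and Speed

### 2.1 Background

Let $f(\theta)=\frac12(\theta-\theta^*)^\top A(\theta-\theta^*)$, where $A$ is symmetric with spectrum in $[1/Q,1]$ and $Q>1$. Write $g_t=\nabla f(\theta_t)$ for $t\ge0$. With buffers starting at zero, the DEMA update is
$$
I_t=\lambda I_{t-1}+g_t,\quad h_t=\kappa g_t+\mu I_t+\nu_t,\quad m_t=\beta m_{t-1}+(1-\beta)h_t,\quad \theta_{t+1}=\theta_t-\alpha m_t. \tag{1}
$$
We treat all coefficients as free.

Every method below satisfies $\theta_t-\theta^*=x_t(A)(\theta_0-\theta^*)$ for polynomials $x_t$ with $x_t(0)=1$. A negative value $x_t(a)$ means that a coordinate of curvature $a$ has passed the minimizer. The method has **overshoot at most $\delta$** if
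$$x_t(a)\ge-\delta\qquad\text{for all }t\ge0,\ a\in[1/Q,1].$$
Its **rate** and **convergence time** are
$$\rho=\sup_{a\in[1/Q,1]}\limsup_{t\to\infty}|x_t(a)|^{1/t},\qquad T=\frac1{1-\rho},$$
with $T=\infty$ if $\rho\ge1$. Gradient descent with unit step has zero overshoot and $T=Q$.

### 2.2 Backward-looking

A **filter** is a method
$$\theta_{t+1}=\theta_t-\sum_{j=0}^tw_jg_{t-j},$$
where the weights are arbitrary real numbers that may depend on $Q$. It has **degree at most $n$** if $W(z)=\sum_jw_jz^j$ is a ratio of polynomials of degree at most $n$. Any arrangement of $n$ EMAs in series or in parallel has this form. In particular, (1) with $\nu=0$ has degree at most two:
$$W(z)=\frac{\alpha(1-\beta)}{1-\beta z}\Big(\kappa+\frac{\mu}{1-\lambda z}\Big).$$

Let $T_n(Q,\delta)$ be the infimum of $T$ over filters of degree at most $n$ and overshoot at most $\delta$. Let $T_\infty(Q,\delta)$ be the infimum with no restriction on the degree.

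**Theorem 1 (No overshoot).** $T_\infty(Q,0)=Q$. Thus gradient descent is exactly optimal among filters that never overshoot.

**Theorem 2 (Number of averages).** For each $\delta\in(0,1)$ there are $c,C>0$ and $p<1$ such that, for all $Q>1$ and $n\ge0$,
$$e^{-C(n+1)}Q\ \le\ T_n(Q,\delta)\ \le\ C\big(e^{-cn}Q+Q^{p}\big).$$

So EMA and DEMA both need time $\Theta(Q)$ at every fixed budget $\delta<1$. This threshold is exact, since Nesterov's method gives $T_1(Q,1)\le\sqrt Q$ (Remark 1 in Appendix B).

For unlimited memory, let $p_-(\delta)$ and $p_+(\delta)$ be the lower and upper limits of $\log T_\infty(Q,\delta)/\log Q$ as $Q\to\infty$.

**Theorem 3 (Unlimited memory).** For every $\delta\in(0,1)$,
$$\frac12+\frac{1-\delta}{150}\le p_-(\delta)\le p_+(\delta)<1.$$
For $\delta$ close to $1$, also $p_+(\delta)\le\frac12+2(1-\delta)$. As $\delta\to0$,
$$(1-o(1))\,\delta\log\frac1\delta\ \le\ 1-p_+(\delta)\ \le\ 1-p_-(\delta)\ \le\ 5\,\delta\log\frac1\delta .$$

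### 2.3 The Bias Item

A bias item treats the first gradient differently from later ones, so the resulting method is not a filter. This is enough to escape all three lower bounds.

**Theorem 4 (Monotone convergence at the optimal rate).** In (1), take
$$\lambda=\frac{\sqrt Q-1}{\sqrt Q+1},\quad \kappa=1,\quad \mu=0,\quad \beta=\lambda^2,\quad \alpha=\sqrt Q,\quad \nu_t=-\Big(1-\frac1{\sqrt Q}\Big)\lambda^tg_0 .$$
Then for all $a\in[1/Q,1]$,
$$1=x_0(a)\ge x_1(a)\ge x_2(a)\ge\dots\ge0,\qquad x_t(a)\le\big(2+(1-\lambda)t\big)^2\lambda^t .$$

Consequently, the loss, the gradient norm and the distance to $\theta^*$ never increase. The rate $\lambda$ is Polyak's, which no filter can improve even with unlimited overshoot (Ugrinovskii et al., 2023; Wu et al., 2024).

### 2.4 Implementations

**Algorithm 1 (Momentum with a bias item).** This is the method of Theorem 4. With $\theta_{-1}=\theta_0$,
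$$\theta_{t+1}=\theta_t+\lambda^2(\theta_t-\theta_{t-1})-(1+\lambda)^2\Big(g_t-\frac{2\lambda^{t+1}}{1+\lambda}\,g_0\Big).$$

**Algorithm 2 (Cascade of averages).** This filter gives the upper bounds in Theorems 2 and 3. Given $\epsilon\in(0,1)$, a small $\eta>0$ and $n\ge0$, put
$$r_j=\eta e^{-j\eta},\qquad \epsilon_j=\min\{\epsilon,\ \eta^2j,\ \eta^2(n+1-j)\},\qquad r_j'=r_je^{\eta\epsilon_j},$$
and use
$$W(z)=\eta\prod_{j=1}^n\frac{1-(1-r_j')z}{1-(1-r_j)z}.$$
Each factor is one copy of the inner DEMA stage $g\mapsto\kappa g+\mu I$.

## 3 Ablation Study

We now remove or replace the bias item in Algorithm 1. Removing it gives Polyak's method, for which $x_t(1)=(1+(1+\lambda)t)(-\lambda)^t$. The overshoot then has order $\sqrt Q$.

Since the bias item shortens the early steps, one might try a warm-up or a multiplicative bias correction instead. Neither works.

**Proposition 5.** Let $\theta_{t+1}=\theta_t-\alpha_tg_t+\beta_t(\theta_t-\theta_{t-1})$, with $\theta_{-1}=\theta_0$ and any prescribed $\alpha_t,\beta_t\ge0$. If the overshoot is zero, then $x_t(1/Q)\ge(1-1/Q)^t$ for all $t$.

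The table collects the best convergence times.

| Design | Overshoot budget | Convergence time |
|---|---|---|
| Any filter, or scheduled heavy ball | $0$ | $Q$ |
| EMA, DEMA, or any fixed degree | $0<\delta<1$ | $\Theta(Q)$ |
| Any filter | $0<\delta<1$ | exponent of $Q$ strictly in $(\frac12,1)$ |
| Degree one | $1$ | $\Theta(\sqrt Q)$ |
| **Algorithm 1** | $\mathbf 0$ | $(\sqrt Q+1)/2$ |

## 4 Conclusion

For time-invariant filters, acceleration has to be paid for in overshoot, and we have found the order of this price at both ends of the range. A second moving average changes only constants. The bias item, suitably chosen, changes the convergence time at zero overshoot from $Q$ to $(\sqrt Q+1)/2$.

## 5 Limitation

The results concern quadratics with exact gradients, and we report no experiments. They do not cover Admeta's lookahead step or its adaptive denominator. Theorem 4 is not a guarantee for Admeta's published settings, where the bias item is positive and $\kappa,\mu$ are tied to $\lambda$. We do not determine the exponent exactly for a given $\delta\in(0,1)$. We conjecture that $p_-=p_+=1/\gamma$, where $\gamma$ solves $\Delta(\gamma)=\delta$ for the function $\Delta$ of Appendix B.5.

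## References

- An, W., et al. A PID controller approach for stochastic optimization of deep networks. *CVPR*, 2018.
- Bazhlekova, E. Subordination principle for fractional evolution equations. *Fract. Calc. Appl. Anal.*, 2000.
- Bode, H. W. *Network Analysis and Feedback Amplifier Design*. 1945.
- Chen, Y., Li, Z., Zhang, L., Du, B., and Zhao, H. Bidirectional looking with a novel double exponential moving average to adaptive and non-adaptive momentum optimizers. *ICML*, 2023.
- Danilova, M., Kulakova, A., and Polyak, B. Non-monotone behavior of the heavy ball method. arXiv:1811.00658, 2018.
- Danilova, M. and Malinovsky, G. Averaged heavy-ball method. arXiv:2111.05430, 2021.
- Gorenflo, R. and Mainardi, F. Fractional calculus: integral and differential equations of fractional order. In *Fractals and Fractional Calculus in Continuum Mechanics*, 1997.
- Grussler, C. and Sepulchre, R. Variation diminishing linear time-invariant systems. arXiv:2006.10030, 2020.
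- Horowitz, I. M. *Synthesis of Feedback Systems*. 1963.
- Lin, S.-K. and Fang, C.-J. Nonovershooting and monotone nondecreasing step responses of a third-order SISO linear system. *IEEE Trans. Automat. Control*, 1997.
- Lucas, J., Sun, S., Zemel, R., and Grosse, R. Aggregated momentum. arXiv:1804.00325, 2018.
- Middleton, R. H. Trade-offs in linear control system design. *Automatica*, 1991.
- Mohammadi, H., Samuelson, S., and Jovanović, M. R. Transient growth of accelerated first-order methods for strongly convex optimization problems. arXiv:2103.08017, 2021.
- Oustaloup, A., et al. Frequency-band complex noninteger differentiator: characterization and synthesis. *IEEE Trans. Circuits Syst. I*, 2000.
- Polyak, B. T. Some methods of speeding up the convergence of iteration methods. *USSR Comput. Math. Math. Phys.*, 1964.
- Schilling, R., Song, R., and Vondraček, Z. *Bernstein Functions*. 2nd ed., 2012.
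- Tannenbaum, A. Feedback stabilization of linear dynamical plants with uncertainty in the gain factor. *Int. J. Control*, 1980.
- Ugrinovskii, V., Petersen, I. R., and Shames, I. A robust control approach to asymptotic optimality of the heavy ball method for optimization of quadratic functions. *Automatica*, 2023.
- Wu, W., Chen, J., Jovanović, M. R., and Georgiou, T. T. Tannenbaum's gain-margin optimization meets Polyak's heavy-ball algorithm. arXiv:2409.19882, 2024.
- Yarotsky, D. Corner gradient descent. arXiv:2504.12519, 2025.

# Appendix

## A Related Work

**Transients of Momentum.** Danilova et al. (2018) and Mohammadi et al. (2021) quantify the transient growth of two-step methods. Grussler and Sepulchre (2020) discuss when heavy-ball iterates have no local extrema. The closest optimization result to Theorem 4 is by Danilova and Malinovsky (2021). They reduce the peak by averaging the iterates, under a gap assumption on the spectrum. On quadratics, Algorithm 1 also equals a weighted average of heavy-ball iterates, but it needs no gap, is monotone, and keeps the optimal rate.

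**Feedback Control.** The square-root map in Lemma B.1 comes from Tannenbaum's (1980) gain-margin theory. Ugrinovskii et al. (2023) and Wu et al. (2024) use that theory to prove optimality of Polyak's rate, with no overshoot constraint. It is classical that a loop with two integrators must overshoot (see Middleton, 1991). In control terms, the bias item acts as a reference prefilter (Horowitz, 1963). That a slow real pole can make an oscillatory response monotone is also known (see Lin and Fang, 1997).

**Fractional Filters.** Bode's (1945) ideal loop has an overshoot independent of the gain, and Oustaloup et al. (2000) approximate it by interlaced poles and zeros. Algorithm 2 adapts this construction. Yarotsky (2025) uses fractional filters, their Mittag-Leffler responses and finite-memory approximations to accelerate SGD under power-law spectra.

**Discussion.** To our knowledge, the new results are the lower bounds over all filters under an overshoot budget, the matching orders in Theorems 2 and 3, and monotone convergence at exactly Polyak's rate.

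## B Proofs

### B.1 Preparations and Proof of Theorem 1

For a filter, the generating function $X_a(z)=\sum_tx_t(a)z^t$ satisfies
$$1/X_a(z)=1-z+azW(z) \tag{2}$$
as a formal power series. In all lower bounds we may assume $\rho<1$. Then $X_a$ is analytic in $|z|<1/\rho$ for every $a\in[1/Q,1]$.

**Remark 1.** Nesterov's method is the filter $W=(1+\lambda-\lambda z)/(1-\lambda z)$, with $\lambda$ as in Theorem 4. It has $x_1=1-(1+\lambda)a$, and $x_{t+1}=(1-a)(x_t+\lambda(x_t-x_{t-1}))$ for $t\ge1$. Its characteristic roots have modulus $\sqrt{\lambda(1-a)}\le1-1/\sqrt Q$. The energy $E_t=ax_t^2+(1-a)(x_t-x_{t-1})^2$ satisfies $E_1=a(1-(1-\lambda^2)a)$ and $E_{t+1}\le(1-a)E_t$. Hence $|x_t|\le1$, and $T_1(Q,1)\le\sqrt Q$.

**Remark 2.** We use two standard facts (Schilling et al., 2012, Chapter 1). A function on $(0,\infty)$ is completely monotone exactly when it is the Laplace transform of a positive measure. Finite pointwise limits of such functions are completely monotone.

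**Lemma B.1.** The function $R(z)=\frac1Q+(1-\frac1Q)(1-z)X_1(z)$ takes no value in $(-\infty,0]$ on $|z|<1/\rho$, and
$$(1-z)X_a=\frac{R-1/Q}{a-1/Q+(1-a)R}. \tag{3}$$
The function $Z(s)=\sqrt{R\big(\frac{1-s}{1+s}\big)}$ maps $\operatorname{Re}s>0$ into itself and is positive for $s\ge0$. It satisfies $Z(0)=Q^{-1/2}$, $Z(1)=1$, and for $0<s\le1$,
$$\Big|\frac{sZ'(s)}{Z(s)}\Big|\le1,\qquad s\le Z(s)\le\frac{1+2sT}{\sqrt Q}. \tag{4}$$

*Proof.* Eliminating $W$ from (2) gives
$$(1-1/Q)X_1=X_a\,\big[a-1/Q+(1-a)R\big]. \tag{5}$$
Suppose $R(z)\le0$. The bracket is nonpositive at $a=1/Q$ and positive at $a=1$, so it vanishes for some $a$. Then $X_1(z)=0$, which gives $R(z)=1/Q$, a contradiction. So the bracket never vanishes, and (3) follows.

The first inequality in (4) is the Schwarz–Pick lemma, and integrating it gives $Z(s)\ge s$. Liouville's theorem gives $\rho>0$. Harnack's inequality for $\operatorname{Re}\sqrt R$ on $|z|<1/\rho$ then gives, at $z=\frac{1-s}{1+s}$,
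$$\sqrt{\frac{R(z)}{R(1)}}\le\frac{(1+\rho)(1-\rho z)}{(1-\rho)(1+\rho z)}\le1+2sT.\qquad\square$$

**Proof of Theorem 1.** Suppose a filter has zero overshoot and $\rho<1-1/Q$. Then $z_0=Q/(Q-1)$ lies in $|z|<1/\rho$, and $X_1(z_0)\ge1$. Hence $R(z_0)=(1-X_1(z_0))/Q\le0$, contradicting Lemma B.1. Gradient descent attains $T=Q$. $\square$

### B.2 Lower Bound for Small Overshoot

**Lemma B.2.** Let $\delta>0$ be below a suitable absolute constant, and put $\ell=\log(1/\delta)$ and $\epsilon=5\delta\ell$. For $Q\ge2$, every filter with overshoot at most $\delta$ has $T\ge Q^{1/(1+\epsilon)}/64$.

*Proof.* We observe the response at longer and longer time scales while lowering the curvature. For $r\in(0,1]$ define
$$U(\zeta)=rX_a(1-r+r\zeta)=\sum_ju_j\zeta^j,\qquad u_j=\sum_{t\ge j}\binom tjr^{j+1}(1-r)^{t-j}x_t(a).$$
The weights in $u_j$ are nonnegative and sum to one, so $u_j\ge-\delta$.

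By (5), $U$ depends smoothly on $r$ and $a$. Differentiating and using (2),
$$r\,\partial_rU=U-(1-\zeta)\partial_\zeta U,\qquad a\,\partial_aU=-U+(1-\zeta)U^2 .$$
Follow the path $r=e^{-y}$, $a=e^{-(1+\epsilon)y}$ from $y=0$ until $a=1/Q$. The partial sums $J_j=u_0+\dots+u_j$ are the coefficients of $U/(1-\zeta)$, so
$$\frac{dJ_j}{dy}=\epsilon J_j+(j+1)u_{j+1}-(1+\epsilon)\sum_{i=0}^ju_iu_{j-i}. \tag{6}$$

Let $N$ be the least integer with $4^{-N}\le\delta/\ell$, so that $N\sim\ell/\log4$. Put $\phi_j=(1-4^{-j-1})/6$, and $J_{-1}=\phi_{-1}=0$. We claim that $J_j>\phi_j$ for all $0\le j\le N$ along the whole path.

At $y=0$ we have $u_0=1$, so $J_j\ge1-N\delta>\phi_j$. Suppose the claim first fails at some $y>0$, with $J_j=\phi_j$. At that point $dJ_j/dy\le0$, and $J_i\ge\phi_i$ for all $i\le N$.

• *Bound for the convolution.* For $i\le j$,
$$u_i+\dots+u_j=J_j-J_{i-1}\le\phi_j-\phi_{i-1}\le4^{-i}/6 .$$
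Every term is at least $-\delta$, so $|u_i|\le4^{-i}/6+(j-i+1)\delta$. Therefore
$$\sum_{i=0}^ju_iu_{j-i}\le\frac{(j+1)4^{-j}}{36}+\frac\delta3\sum_{i\ge0}(i+1)4^{-i}+(N+1)^3\delta^2=\frac{(j+1)4^{-j}}{36}+O(\delta).$$

• *The case $j<N$.* Here $u_{j+1}\ge\phi_{j+1}-\phi_j=4^{-j}/32$ and $J_j\ge1/8$. For $\epsilon\le1/8$, (6) gives $dJ_j/dy\ge\epsilon/8-O(\delta)>0$.

• *The case $j=N$.* Here $u_{N+1}\ge-\delta$ and $(N+1)4^{-N}=O(\delta)$. So
$$\frac{dJ_N}{dy}\ge\epsilon\phi_N-(N+1)\delta-O(\delta)=\Big(\frac56-\frac1{\log4}-o(1)\Big)\delta\ell>0 .$$

Both cases are contradictions, which proves the claim. At the end of the path, $a=1/Q$ and $r=Q^{-1/(1+\epsilon)}$. Apply (3), and then (4) at $s=r/(2-r)\le r$:
$$\frac18<u_0=\frac{1-1/(QR(1-r))}{1-1/Q}\le2\big(1-(1+2rT)^{-2}\big)\le8rT.\qquad\square$$

### B.3 Lower Bound for Any Overshoot Below One

We first pass to a scaling limit. We then show that a nearly fully accelerated limit behaves like an undamped oscillator.

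**Lemma B.3.** Take filters with overshoot at most $\delta$, condition numbers $Q_k$, and points $s_k\in(0,1]$ such that $Z_k(s_k)\to0$ and $\sqrt{Q_k}\,Z_k(s_k)\to\infty$. Along a subsequence, $Z_k(s_ks)/Z_k(s_k)$ converges locally uniformly to an analytic self-map $Y$ of the right half-plane. It is positive on $(0,\infty)$, has $Y(1)=1$, and
$$\frac{1+\delta}s-\frac1{s(1+Y(s)^2)}\quad\text{is completely monotone.} \tag{7}$$

*Proof.* Convergence follows from Montel's theorem, and $s_k\to0$ by (4). Put $a_k=Z_k(s_k)^2$, which lies in $[1/Q_k,1]$ for large $k$. For the $k$-th filter, the function
$$s\mapsto2s_k\sum_t(x_t(a_k)+\delta)e^{-2s_kst}$$
is completely monotone. At $z=e^{-2s_ks}$ we have $\frac{1-z}{1+z}=\tanh(s_ks)$, so $R_k(z)/a_k\to Y(s)^2$. Also $2s_k/(1-z)\to1/s$. By (3), these functions converge pointwise to $\big(\delta+Y^2/(1+Y^2)\big)/s$, which is the function in (7). $\square$

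**Lemma B.4.** If such a $Y$ satisfies $Y(s)\ge s^{1-\epsilon}$ for all $s\ge1$, where $0\le\epsilon\le\frac12$, then $1-\delta\le75\epsilon$.

*Proof.* The function $1/(Y-i)$ has positive real part. By Herglotz's theorem,
$$\frac1{Y(s)-i}=c_1s+ic_0+\int_{\mathbb R}\Big(\frac1{s-i\xi}-\frac{i\xi}{1+\xi^2}\Big)d\sigma(\xi)$$
for some $c_1\ge0$, $c_0\in\mathbb R$ and positive measure $\sigma$. For $s\ge1$ the left side has modulus at most $s^{-1/2}$, so $c_1=0$. Note that
$$\int_1^\infty\frac{ds}{s^2+\xi^2}\ge\frac1{1+|\xi|}. \tag{8}$$
Integrating the real part against $ds/s$ therefore shows $\int d\sigma/(1+|\xi|)<\infty$. Letting $s\to\infty$ shows that the constant terms cancel. Thus, for $s>0$,
$$\frac{Y}{1+Y^2}=\int\frac{s\,d\sigma}{s^2+\xi^2},\qquad \frac1{1+Y^2}=\int\frac{\xi\,d\sigma}{s^2+\xi^2}. \tag{9}$$
Taking $s=1$ shows that $2\,d\sigma/(1+\xi^2)$ is a probability measure. Write $\mathbb E$ for its expectation.

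• *Concentration near $\xi=1$.* Partial fractions and (9) give, for $s>1$,
$$\mathbb E\,\frac{(\xi-1)^2}{s^2+\xi^2}=\frac{2(s-Y)(sY+1)}{s(s^2-1)(Y^2+1)}.$$
In particular $Y\le s$, and so $(sY+1)/(Y^2+1)\le s/Y$. The right side is then at most
$$\frac{2(s^\epsilon-1)}{s^2-1}\le\frac{4\epsilon(\sqrt s-1)}{s^2-1},$$
by convexity in $\epsilon$. Since $\int_1^\infty\frac{\sqrt s-1}{s^2-1}ds=\frac\pi4+\frac{\log2}2<\frac54$, (8) yields
$$\mathbb E\,\frac{(\xi-1)^2}{1+|\xi|}\le5\epsilon .$$

• *The response at time $\pi$.* By (9), $1/(s(1+Y^2))$ is the Laplace transform of the continuous function $k(t)=\int\frac{1-\cos\xi t}{\xi}\,d\sigma$. Condition (7) and uniqueness of Laplace transforms give $k(\pi)\le1+\delta$.

Now $k(\pi)=\mathbb E\,G(\xi)$, where $G(\xi)=(1+\xi^2)(1-\cos\pi\xi)/(2\xi)$ and $G(0)=0$. For $\xi>0$,
$$2-G\le1+\cos\pi\xi\le\min\{2,\ \pi^2(\xi-1)^2/2\}.$$
For $\xi\le0$, we have $2-G\le2+\pi/2+|\xi|$. In both cases $2-G\le15(\xi-1)^2/(1+|\xi|)$. Hence $1+\delta\ge2-75\epsilon$. $\square$

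**Lemma B.5.** $p_-(\delta)\ge\frac12+\frac{1-\delta}{150}$ for $0<\delta<1$.

*Proof.* Fix $0<\epsilon<(1-\delta)/75$, and suppose $p_-<\frac1{2(1-\epsilon)}$. Then along a sequence $Q\to\infty$ there are filters with overshoot at most $\delta$ and $T\le Q^p$, where $p(1-\epsilon)<\frac12$.

Let $s'$ be the largest point of $(0,1]$ with $Z(s')=Q^{-1/2}\log Q$. By (4), $s'\ge1/T$ for large $Q$. Let $s_*$ minimize $Z(s)/s^{1-\epsilon}$ over $[s',1]$. Then
$$\frac{\log Q}{\sqrt Q}\le Z(s_*)\le\frac{Z(s')}{(s')^{1-\epsilon}}\le\frac{T^{1-\epsilon}\log Q}{\sqrt Q}\to0 .$$
So Lemma B.3 applies at $s_*$. By minimality, its limit satisfies $Y(s)\ge s^{1-\epsilon}$ for $s\ge1$, which contradicts Lemma B.4.

Thus $p_-\ge\frac1{2(1-\epsilon)}\ge\frac{1+\epsilon}2$. Let $\epsilon$ increase to $(1-\delta)/75$. $\square$

### B.4 Lower Bound for Finitely Many Averages

**Proof of the lower bound in Theorem 2.** Define the local exponent $\Gamma(s)=2sZ'(s)/Z(s)$. It is at most $2$ by (4).

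• *The exponent stays away from two.* There are $M\ge3$ and $c\in(0,1)$, depending only on $\delta$, such that
$$\Gamma(s)\le2-c\quad\text{whenever } 0<s\le1\text{ and } M/\sqrt Q\le Z(s)\le1/M. \tag{10}$$
Otherwise Lemma B.3 would give a limit with $Y(1)=Y'(1)=1$. The equality case of Schwarz's lemma forces $Y(s)=s$. Lemma B.4 with $\epsilon=0$ then gives $\delta\ge1$, a contradiction.

• *The exponent is usually near an integer.* By (2), $R=(1-z+zW/Q)/(1-z+zW)$ has degree at most $n+1$. Hence $\Gamma(s)=\sum_i\pm\, s/(s-b_i)$, where the $b_i\ne0$ are the at most $2n+2$ finite zeros and poles of $Z^2$. Put
$$e(s)=\sum_i\min\Big\{1,\ \Big|\frac s{s-b_i}-\mathbf 1_{s>|b_i|}\Big|\Big\}.$$
Each summand is at most $2\min\{s/|b_i|,|b_i|/s\}$, so $\int_0^\infty e(s)\,ds/s\le8(n+1)$.

Consider $s$ in the range of (10). If $e(s)<c$, then $\Gamma(s)$ is within $e(s)$ of an integer, and that integer is at most $1$. If $e(s)\ge c$, we use $\Gamma(s)\le2$. In both cases $\Gamma(s)\le1+e(s)/c$.

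• *Integration.* If $Q\le M^4$, the bound follows from $T\ge1$. Otherwise choose $s'<s''\le1$ with $Z(s')=M/\sqrt Q$ and $Z(s'')=1/M$, such that $Z$ stays between these values on $[s',s'']$. By (4), $s'\ge1/T$. Therefore
$$\log\frac Q{M^4}=\int_{s'}^{s''}\Gamma(s)\,\frac{ds}s\le\log T+\frac{8(n+1)}c.\qquad\square$$

### B.5 Analysis of Algorithm 2

Let $e_\gamma(\tau)=E_\gamma(-\tau^\gamma)$, where $E_\gamma$ is the Mittag-Leffler function. Its Laplace transform is $1/(v+v^{1-\gamma})$. Put $\Delta(\gamma)=-\inf_{\tau\ge0}e_\gamma(\tau)$.

We use two published facts. First, for $1\le\gamma'<\gamma<2$, each value of $e_{\gamma'}$ is an average of values of $e_\gamma$ under a probability measure (Bazhlekova, 2000). So $\Delta$ is nondecreasing. Second, for $\gamma=1+\epsilon\in(1,2)$,
$$e_\gamma(\tau)=\frac2\gamma e^{\tau\cos(\pi/\gamma)}\cos\Big(\tau\sin\frac\pi\gamma\Big)-\int_0^\infty e^{-r\tau}k_\gamma(r)\,dr, \tag{11}$$
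$$k_\gamma(r)=\frac{r^\epsilon\sin\pi\epsilon}{\pi(r^{2\gamma}-2r^\gamma\cos\pi\epsilon+1)}$$
(Gorenflo and Mainardi, 1997). Setting $\tau=0$ shows that $k_\gamma$ has mass $2/\gamma-1$.

**Lemma B.6.** As $\epsilon\to0$, $\Delta(1+\epsilon)\le(1+o(1))\,\epsilon/\log(1/\epsilon)$. For $\gamma$ close to $2$, $\Delta(\gamma)\le1-(2-\gamma)/5$.

*Proof.* The first term of (11) is nonnegative for $\tau\le\pi/2$. So
$$\Delta(\gamma)\le\frac2\gamma e^{(\pi/2)\cos(\pi/\gamma)}+\frac2\gamma-1=1-\Big(\frac{\pi^2}8-1\Big)(2-\gamma)+O((2-\gamma)^2),$$
which proves the second claim.

Now let $\epsilon\to0$. For $\tau\le1$, the power series of $e_\gamma$ alternates with decreasing terms, so $e_\gamma\ge0$.

For $\tau\ge1$, split the integral in (11) at $r=1-\frac1{2\tau}$, and use $k_\gamma(r)\le\epsilon/(1-r)^2$ for $r<1$. The integral is at most $e^{1/2-\tau}+\epsilon b(\tau)$, where
$$b(\tau)=\int_0^{1-1/(2\tau)}\frac{e^{-r\tau}}{(1-r)^2}\,dr$$
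is bounded and asymptotic to $1/\tau$.

For $1\le\tau\le\epsilon^{-1/2}$ and small $\epsilon$, the first term of (11) is at least $1.9e^{-\tau}$. Hence $e_\gamma(\tau)\ge e^{-\tau}/4-\epsilon b(\tau)$. This is negative only when $\tau\ge\log(1/\epsilon)-O(1)$, and there it is at least $-(1+o(1))\epsilon/\log(1/\epsilon)$.

For $\tau\ge\epsilon^{-1/2}$, we have $e_\gamma(\tau)\ge-4e^{-\tau/2}-\epsilon b(\tau)\ge-O(\epsilon^{3/2})$. $\square$

**Lemma B.7.** Let $\gamma=1+\epsilon\in(1,2)$ and $\delta>\Delta(\gamma)$. If $\eta$ is small enough, then for all $n$ and $Q$, Algorithm 2 has overshoot at most $\delta$ and
$$T\le C_{\epsilon,\eta}\big(e^{\eta n}+Qe^{-\epsilon\eta n}\big).$$

*Proof.* Put $s=1/z-1$ and $B=\bigcup_{j=1}^n[r_j,r_j']\subset[r_n,\eta]$. Then
$$W(z)=K(s):=\eta\exp\int_B\frac{dr}{s+r},\qquad X_a(z)=\frac{1+s}{s+aK(s)}.$$
In the variable $\log r$, the set $B$ fills a fraction $\epsilon_j$ of the cell $[r_j,r_{j-1}]$, which has length $\eta$. Take this fraction to be zero for integers $j\notin[1,n]$. Neighbouring fractions then differ by at most $\eta^2$.

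Fix $\varphi_0\in(\pi/2,\pi/\gamma)$. Below, $c$ and $C$ depend only on $\gamma$ and $\varphi_0$, and $a\in(0,1]$.

• *Bound for the denominator.* If $|s|\ge4\eta$, then $|K(s)|\le e^{1/3}\eta\le|s|/2$.

If $\arg s=\varphi\in(0,\varphi_0]$, then $-\arg K(s)$ is the integral over $B$ of $r\operatorname{Im}s/|s+r|^2$ with respect to $\log r$. This integrand is unimodal, with total integral $\varphi$ and total variation $\tan(\varphi/2)$. Summing over cells gives
$$0\le-\arg K(s)\le\epsilon\big(\varphi+\eta\tan(\varphi/2)\big).$$
For small $\eta$, the angle between $s$ and $K(s)$ is therefore bounded away from $\pi$. With conjugate symmetry, we obtain
$$|s+aK(s)|\ge c\,(|s|+a|K(s)|)\quad\text{if }|\arg s|\le\varphi_0\text{ or }|s|\ge4\eta. \tag{12}$$

• *Bound for the rate.* By (12), a zero of $s+aK(s)$ has $|s|<4\eta$ and $|\arg s|>\varphi_0$. For small $\eta$, it thus satisfies $|1+s|\le1-c|s|$.

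If $|s|\le r_n/2$, then
$$\Big|\log\frac{K(s)}{K(0)}\Big|\le\int_{r_n}^\infty\frac{|s|\,dr}{r(r-|s|)}\le\log2 .$$
So every zero has $|s|\ge\frac12\min\{r_n,aK(0)\}$. Since $K(0)=\eta\exp(\eta\sum_j\epsilon_j)\ge\eta e^{\epsilon\eta n-2/\eta}$, the bound on $T$ follows.

• *Bound for the overshoot.* Take any sequence $\eta\to0$, with arbitrary accompanying values of $n$ and $a$. Let $\omega>0$ solve $\omega=aK(\omega)$, so that $\omega<4\eta$. Put
$$V(v)=\frac{K(\omega v)}{K(\omega)}=\exp\int_{B/\omega}\Big(\frac1{v+r}-\frac1{1+r}\Big)dr .$$
On a window of fixed logarithmic length, the fractions $\epsilon_j$ vary by $O(\eta)$. Along a subsequence, the indicator of $B/\omega$ therefore converges weak-$*$ to a constant $\epsilon'\in[0,\epsilon]$. Hence $V(v)\to v^{-\epsilon'}$ locally uniformly off $(-\infty,0]$.

Cauchy's formula on the unit circle, with $v=(e^{i\omega y}-1)/\omega$ and $\tau=\omega(t+1)$, gives
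$$x_t(a)-(1-\omega)^t=\frac1{2\pi}\int_{|y|\le\pi/\omega}e^{i\tau y}\Big[\frac1{v+V(v)}-\frac1{v+1}\Big]dy. \tag{13}$$

We check that the bracket is dominated by an integrable function. For small $\eta$, the contour $s=\omega v$ lies in the region of (12). On it, $|v|\ge2|y|/\pi$ and $|v+1|^2=1+(1-\omega)|v|^2$.

In the sector $|\arg v|\le\varphi_0$, the angular derivative of $\log V$ has modulus at most $\int_0^\infty|v|\,|v+r|^{-2}dr\le C$. So $|V(v)|$ is comparable to $V(|v|)$, which is nonincreasing in $|v|$ and equals $1$ at $|v|=1$. Outside this sector the contour has $|\omega v|\ge4\eta$, so $|v|>1$ and $|V|\le2$.

Thus $|V|\ge c$ for $|v|\le1$, and $|V|\le C$ for $|v|\ge1$. By (12), the bracket in (13) has modulus at most $C/(1+y^2)$.

By dominated convergence, the bracket tends in $L^1(dy)$ to the values at $v=iy$ of
$$\frac1{v+v^{-\epsilon'}}-\frac1{v+1}.$$
This is the Laplace transform of $e_{1+\epsilon'}(\tau)-e^{-\tau}$. It is $O(1/(1+|v|^2))$ on the right half-plane, so it can be inverted along the imaginary axis. Also $(1-\omega)^t-e^{-\tau}\to0$ uniformly in $t$. Hence
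$$\sup_t\big|x_t(a)-e_{1+\epsilon'}(\omega(t+1))\big|\to0 .$$
Since $e_{1+\epsilon'}\ge-\Delta(\gamma)>-\delta$, no sequence with $\eta\to0$ can violate the overshoot bound throughout. $\square$

**Proof of the upper bound in Theorem 2.** By Lemma B.6, some $\gamma>1$ has $\Delta(\gamma)<\delta$. Apply Lemma B.7 with $\min\{n,\lceil\log Q/(\gamma\eta)\rceil\}$ stages. This gives $T\le C(Qe^{-\epsilon\eta n}+Q^{1/\gamma})$. $\square$

**Proof of Theorem 3.** Lemmas B.2 and B.5 give the lower bounds on $p_-$. Lemma B.7 with $n=\lceil\log Q/(\gamma\eta)\rceil$ gives $p_+(\delta)\le1/\gamma$ whenever $\Delta(\gamma)<\delta$. By Lemma B.6, such a $\gamma>1$ exists for every $\delta>0$. As $\delta\to0$, we may take $\gamma=1+(1-o(1))\delta\log(1/\delta)$. As $\delta\to1$, we may take $\gamma=2-6(1-\delta)$. $\square$

### B.6 Analysis of Algorithm 1 and of Schedules

**Proof of Theorem 4.** Put $b=(1+\lambda)^2a$. Since $1/Q=(1-\lambda)^2/(1+\lambda)^2$, there is $\varphi\in[0,\pi/2]$ with
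$$b=(1-\lambda)^2+4\lambda\sin^2\varphi .$$
The decrements $d_t=x_t-x_{t+1}$ satisfy $d_{-1}=0$ and
$$d_t=\lambda^2d_{t-1}+b\Big(x_t-\frac{2\lambda^{t+1}}{1+\lambda}\Big).$$
Let $D(z)=\sum_td_tz^t$, so that $\sum_tx_tz^t=(1-zD)/(1-z)$. The recursion becomes
$$\big(1-2\lambda z\cos2\varphi+\lambda^2z^2\big)D(z)=b\,\frac{1-\lambda}{1+\lambda}\cdot\frac{1+\lambda z}{1-\lambda z}. \tag{14}$$

Compare this with the generating function of the Fejér kernels,
$$\sum_{t\ge0}\frac{\sin^2((t+1)\varphi)}{\sin^2\varphi}\,\zeta^t=\frac{1+\zeta}{(1-\zeta)(1-2\zeta\cos2\varphi+\zeta^2)},$$
read by continuity at $\varphi=0$. Taking $\zeta=\lambda z$ shows that every decrement is a positive multiple of a square:
$$d_t=b\,\frac{1-\lambda}{1+\lambda}\,\lambda^t\,\frac{\sin^2((t+1)\varphi)}{\sin^2\varphi}\ \ge0 .$$
Setting $z=1$ in (14) gives $\sum_td_t=1$. So $x_t=\sum_{j\ge t}d_j$ decreases to zero.

Finally, $|\sin((j+1)\varphi)|\le\min\{1,(j+1)\sin\varphi\}$ gives
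$$x_t\le\frac{1-\lambda}{1+\lambda}\sum_{j\ge t}\lambda^j\big[(1-\lambda)^2(j+1)^2+4\lambda\big]=\lambda^t\,\frac{(1-\lambda)^2t^2+2(1-\lambda)t+1+5\lambda}{1+\lambda}.$$
This is at most $(2+(1-\lambda)t)^2\lambda^t$. $\square$

**Proof of Proposition 5.** The polynomials $x_t$ have countably many zeros in total. Choose $a\in(1/Q,1]$ outside this set, so that $x_t(a)>0$ for all $t$. The relative decrements $q_t=1-x_{t+1}/x_t$ obey
$$q_t(a)=\alpha_ta+\beta_t\frac{q_{t-1}(a)}{1-q_{t-1}(a)},\qquad q_{-1}=0 .$$
Hence $0\le q_t(a)<1$. The same recursion holds at curvature $1/Q$, and induction gives
$$0\le q_t(1/Q)\le\frac{q_t(a)}{Qa}<\frac1{Qa}.$$
Thus $x_t(1/Q)\ge(1-1/(Qa))^t$. Let $a\to1$. $\square$
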